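# How heavy can the delays be? A sharp threshold for learning Nash equilibrium with monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and La showed that a simple rule with monitoring reaches a pure-strategy Nash equilibrium when delays have light tails. We determine how heavy the tails may be. Let the round-trip delays of agent $i$ follow a power law with tail index $\alpha_i\in(0,1)$, so that their mean is infinite, and put $\beta=\sum_i(1-\alpha_i)$. We prove that the rule converges with probability one in every interdependent game with a pure equilibrium *if and only if* $\beta\le1$. For $\beta<1$, the probability of not having converged by time $t$ is $O(t^{-(1-\beta)})$. No rule that settles on a best reply at a polynomial rate in a constant environment improves the threshold. When the delays have nonincreasing hazard rates, no such rule improves the convergence rate either. Finally, if $\alpha_i+\alpha_j<1$ for all pairs of agents and best replies are unique, the rule converges in exactly those games in which best-reply dynamics do.

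## 1 Introduction

We consider agents who play a finite game repeatedly, each revising its action when the feedback on its previous action comes back. Pal and La [11] modelled such systems with random forward and feedback delays, and proposed a rule called Reduced Simple Experimentation with Monitoring (RSEM). An agent using it resumes experimenting whenever its payoff vector changes. Experimentation can therefore spread to everyone and uncover a pure-strategy Nash equilibrium (PSNE) to which no sequence of best replies leads.

Their convergence theorem assumes a condition that forces the delays to have exponential tails. We ask how much of this is needed. The answer is not obvious, because long delays could help as well as hurt. They make it rare for agents to be active together. But an experimental action stays in force throughout a delay, so experiments made at very different times might add up to an equilibrium.

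We find that a finite mean is unnecessary, and that the agents share a fixed budget for heavy tails. An agent with tail index $\alpha_i$ uses $1-\alpha_i$ of it, and the budget is one. For $n$ identical agents, the condition is
$$\alpha\ge 1-1/n .$$
With $\alpha=3/4$, for example, four agents always reach a PSNE and five may never do so.

The main step is to show that long delays do not help. With probability one, from some time on, an agent begins a long delay only after many updates during which it has heard nothing new. By then it has stopped experimenting. This holds for a broad class of rules, and RSEM is optimal within the class.

Section 2 reviews related work. Sections 3 and 4 set up the game and the delays, and Section 5 describes the learning rules. The results are stated in Section 6 and proved in the appendices.

## 2 Related Literature

For synchronous play, Hart and Mas-Colell [6] show that an uncoupled rule with two periods of recall reaches a PSNE whenever one exists. Young [14] uses interdependence to spread a search from one agent to all others. Pal and La [11], whose work is the closest to ours, carry this idea over to light-tailed delays. The model and the rule below are theirs, and Lemma A.1 adapts their argument. Weak acyclicity goes back to Young [13].

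Other studies allow unbounded delays but restrict the game or weaken the solution concept. Héliou et al. [8] obtain convergence to Nash equilibrium under diagonal concavity. Bistritz et al. [3] obtain convergence of weighted averages to coarse correlated equilibria. Jaggard et al. [9] prove non-convergence results for adversarial schedules, whereas our delays are independent and identically distributed. Heinrich et al. [7] study how the order of moves affects best-reply dynamics, and Vilk et al. [12] study non-exponential waiting times in rock-paper-scissors populations. We know of no earlier sharp tail threshold for learning a PSNE.

The condition $\beta\le 1$ itself is classical: it says that independent renewal processes renew simultaneously infinitely often. Alexander and Berger [1] analyze the intersection of two such processes, and the comparison of expected counts in our Lemma B.4 also appears in their Lemma 4.3. Fontes et al. [5] show that a contact process with heavy-tailed recovery times can survive on $n$ sites when $n(1-\alpha)>1$. Our Lemma B.2 is a variant of their estimate that some clock is always in a long gap. These facts do not by themselves rule out learning, since agents need not update together to reach a PSNE. The additional ingredient is Lemma B.3.

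## 3 Learning in games

**A. Finite stage game.** The set of agents is $\mathcal P=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite action set $\mathcal A_i$ and a payoff function $U_i$ on $\mathcal A=\prod_j\mathcal A_j$. A profile $\mathbf a$ is a PSNE if each $a_i$ maximizes $U_i(\cdot,\mathbf a_{-i})$.

The game is *interdependent* if, for every $\mathbf a$ and every nonempty $J\subsetneq\mathcal P$, there are $i\notin J$ and $\mathbf a'_J$ with $U_i(\mathbf a'_J,\mathbf a_{-J})\ne U_i(\mathbf a)$.

The game has *unique best replies* if each $U_i(\cdot,\mathbf a_{-i})$ has a single maximizer $b_i(\mathbf a_{-i})$. Such a game is *weakly acyclic* if, from every profile, some finite sequence of single-agent best replies leads to a PSNE. These are the games in which best-reply dynamics with uniformly chosen movers converge almost surely from every profile.

**B. Infinitely repeated game.** Time is discrete, $t=1,2,\dots$, and all time intervals are sets of integers. We write $\mathbf a(t)$ for the profile of most recently chosen actions. The *convergence time* $T^*$ is the first time from which $\mathbf a(t)$ is constant and equal to a PSNE. If there is no such time, $T^*=\infty$.

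## 4 System model

Each agent $i$ has its own system, which generates its feedback. The agent updates at times $1=T^i_1<T^i_2<\cdots$. Its $k$th *cycle* is $[T^i_k,T^i_{k+1})$. The cycle is governed by a *delay vector* with integer entries $X^i_k\ge0$, $Y^i_k\ge1$ and $V^{i,j}_k\ge0$ for $j\ne i$.

- The action chosen at $T^i_k$ *arrives* at system $j$ at time $R^{i,j}_k=T^i_k+V^{i,j}_k$. It is in effect there until the next action of $i$ arrives. We write $\mathbf a^j(t)$ for the profile of the other agents' actions in effect at system $j$ at time $t$.
- At the *sampling time* $R^i_k=T^i_k+X^i_k$, system $i$ samples the profile $\mathbf a^i(R^i_k)$.
- The resulting feedback reaches agent $i$ at $T^i_{k+1}=R^i_k+Y^i_k$. The cycle therefore has length $D^i_k=X^i_k+Y^i_k$.

An *initial condition* consists of $\mathbf a(1)$ and the actions in effect at each system before the first arrivals. Play *starts at* $\mathbf a$ if all of these agree with $\mathbf a$.

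We make the following assumptions.

**H1.** The delay vectors are mutually independent, and their law depends only on the agent. They are independent of the initial condition and of the agents' randomization.

**H2.** Actions arrive in order: almost surely, $R^{i,j}_k<R^{i,j}_{k+1}$ for all $i\neq j$ and all $k$.

**H3.** As $t\to\infty$, $\mathbf P[D^i_1=t]\sim c_i\,t^{-1-\alpha_i}$, where $c_i>0$ and $\alpha_i\in(0,1)$.

The entries of one delay vector may be dependent, and any of them may carry the heavy tail. Assumption H2 is taken from [11]. It holds, for instance, if the $V^{i,j}_k$ are constant, or if $V^{i,j}_k=X^i_k$.

Put
$$\beta_i=1-\alpha_i,\qquad \beta(J)=\sum_{i\in J}\beta_i,\qquad \beta=\beta(\mathcal P).$$
Let $u_i(s)$ be the probability that agent $i$ updates at time $1+s$, with $u_i(s)=0$ for $s<0$. Under H3, the strong renewal theorem of Doney [4, Theorem B] states that
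$$u_i(s)\sim c_i'\,s^{-\beta_i}\quad\text{for some }c_i'>0. \tag{1}$$

A *meeting* is a time at which all agents update. Time $1+s$ is a meeting with probability $w(s)=\prod_iu_i(s)$. We set $W(t)=\sum_{s=0}^t w(s)$.

## 5 Learning rules

### 5.1 The RSEM rule

Fix $p\in(0,1)$ and $0<\delta<1/\max_i|\mathcal A_i|$. Each agent is in state $\mathsf E$ (Explore) or $\mathsf C$ (Converged), and begins in $\mathsf E$. At update $k\ge2$, agent $i$ receives the vector $\mathbf I_k=U_i(\cdot,\mathbf a^i(R^i_{k-1}))$. It is *satisfied* if its current action maximizes $\mathbf I_k$. It then takes two steps.

1. **State.** In $\mathsf E$, it moves to $\mathsf C$ with probability $1-p$ if it is satisfied, and otherwise stays in $\mathsf E$. In $\mathsf C$, it stays if it is satisfied and $\mathbf I_k=\mathbf I_{k-1}$, and otherwise moves to $\mathsf E$.
2. **Action.** If it is now in $\mathsf C$, it keeps its action. If it is in $\mathsf E$, it draws an action, giving each one probability at least $\delta$.

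### 5.2 Settling rules

A general rule chooses the action at each update $k\ge2$ from the agent's own history, the profiles sampled in its earlier cycles, and private randomness. Its memory is unrestricted, and it may depend on the game.

**Definition 5.1** *In a game with unique best replies, a rule for agent $i$ is* settling *if there are $K<\infty$ and $\kappa\in(0,1]$ with the following property. Whatever the delays and the earlier play, if the agent is handed the same profile $\mathbf a_{-i}$ at its next $m$ updates, then at the $m$th it chooses $b_i(\mathbf a_{-i})$ with probability at least $1-Km^{-\kappa}$.*

RSEM is settling. While the feedback is constant, an agent that is in $\mathsf C$ after an update plays its best reply and remains in $\mathsf C$. An agent in $\mathsf E$ draws its best reply, and moves to $\mathsf C$ at the next update, with probability at least $\delta(1-p)$. Hence, given the past,
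$$\mathbf P[\text{the next }m\text{ feedback vectors coincide and the agent ends in }\mathsf E]\le(1-\delta(1-p))^{\lfloor m/2\rfloor}. \tag{2}$$
Best reply and better reply with inertia are also settling. So is the rule of [6], when run on the sampled profiles.

## 6 Main results

The first theorem shows that RSEM tolerates delays with infinite mean.

**Theorem 6.1** *Suppose that the game is interdependent and has a PSNE, that H1–H2 hold, and that all agents use RSEM. There is $C<\infty$ such that, for every initial condition, $\mathbf P[T^*>t]\le C/W(t)$. In particular, if H3 holds and $\beta\le1$, then $T^*<\infty$ almost surely, and for $t\ge2$,*
$$\mathbf P[T^*>t]\le\begin{cases}C'\,t^{-(1-\beta)}&\text{if }\beta<1,\\ C'/\log t&\text{if }\beta=1.\end{cases}$$

**Proof.** See Appendix A. ■

For the converse we use one game $\mathbf G_n$ for each $n$. Like the examples in [6], it places a best-reply cycle beside an isolated equilibrium. Let $\mathcal A_i=\{0,1,2\}$. Set $b_i(\mathbf a_{-i})=2$ if all other agents play $2$. Otherwise set
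$$b_1=\mathbf 1\{a_2=1\},\qquad b_2=\mathbf 1\{a_1\ne1\},\qquad b_i=0\quad(i\ge3).$$
The payoffs are
$$U_i(\mathbf a)=\mathbf 1\{a_i=b_i(\mathbf a_{-i})\}+2\sum_{j\ne i}a_j .$$
Then $b_i$ is the unique best reply. A change of a single $a_j$ changes the payoff of every other agent, so the game is interdependent. If anyone plays $2$ at a PSNE, then everyone does. If nobody does, a PSNE would require both $a_1=a_2$ and $a_2=1-a_1$. The only PSNE is therefore $(2,\dots,2)$.

**Theorem 6.2** *Assume H1–H3. Let the agents play $\mathbf G_n$, starting at $(0,\dots,0)$, with any settling rules.*

*(i) If $\beta>1$, then $\mathbf P[T^*=\infty]>0$.*

*(ii) Suppose that $\beta<1$ and that each hazard rate $\mathbf P[D^i_1=t\mid D^i_1\ge t]$ is nonincreasing in $t$. Then there is $c>0$ such that $\mathbf P[T^*>t]\ge c\,t^{-(1-\beta)}$ for all $t\geq 1$.*

**Proof.** See Appendix B. ■

The hazard condition holds for the Pareto laws $\mathbf P[D^i_1>t]=(1+t)^{-\alpha_i}$. For these laws and $\beta<1$, the convergence time of RSEM in $\mathbf G_n$ has a tail of exact order $t^{-(1-\beta)}$. The two theorems also give the threshold.

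**Corollary 6.1** *Under H1–H3, RSEM converges almost surely, in every interdependent $n$-agent game with a PSNE and from every initial condition, if and only if $\sum_i(1-\alpha_i)\le1$.*

The last theorem identifies the games that can still be learned when every pair of agents exceeds the budget. For identical agents this is the range $\alpha<1/2$.

**Theorem 6.3** *Assume H1–H3 with $\alpha_i+\alpha_j<1$ for all $i\ne j$, and let the game have unique best replies.*

*(i) If the game is weakly acyclic, RSEM converges almost surely from every initial condition.*

*(ii) Otherwise, there is a starting profile from which any settling rules satisfy $\mathbf P[T^*=\infty]>0$.*

**Proof.** See Appendix C. ■

For two agents, this classifies all interdependent games with unique best replies. When $\alpha_1+\alpha_2\ge1$, convergence is guaranteed exactly when a PSNE exists. When $\alpha_1+\alpha_2<1$, it is guaranteed exactly when the game is weakly acyclic.

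## 7 Conclusion

We determined the power-law delays under which experimentation with monitoring retains its guarantee, and showed that no settling rule has a better threshold. We have not proved a matching lower bound on the rate at $\beta=1$, or without the hazard condition. For $n\ge3$, it also remains to classify individual games between the regimes of Theorems 6.1 and 6.3. Our lower bounds make no claim about rules that are not settling.

## A Proof of Theorem 6.1

The lemmata in Appendices A–C are proved in Appendices D–H. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the game, the rules and the delay laws.

Let $q(x)$ be the probability that there is no meeting in $(1,1+x]$. Decomposing according to the last meeting gives
$$\sum_{s=0}^{x}w(s)\,q(x-s)=1. \tag{3}$$
Let $\mathcal H_t$ be generated by the play up to time $t$ and the delay vectors of cycles started strictly before $t$. The first lemma says that every meeting offers a fixed chance of convergence.

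**Lemma A.1** *There are an integer $M$ and $c_0>0$ with the following property. Let $\sigma$ be an $(\mathcal H_t)$-stopping time that is a meeting whenever it is finite. On $\{\sigma<\infty\}$, there is an event in $\mathcal H_{\sigma+M}$ that has probability at least $c_0$ given $\mathcal H_\sigma$ and implies $T^*\le\sigma+M$.*

We call this event *success at $\sigma$*. Let $1=\sigma_0<\sigma_1<\cdots$ be the meetings, with $\sigma_m=\infty$ once there are no more. For $m\ge1$, let $\mathcal B_m$ be the event that $\sigma_{m-1}<\infty$ and that there is no success at any $\sigma_{hM}$ with $h\geq 0$ and $(h+1)M\le m-1$.

Since $\sigma_{(h+1)M}\ge\sigma_{hM}+M$, we have $\mathcal B_m\in\mathcal H_{\sigma_{m-1}}$ and $\mathbf P[\mathcal B_m]\le(1-c_0)^{\lfloor (m-1)/M\rfloor}$. Define
$$Z=\sum_{m\ge1}\mathbf 1_{\mathcal B_m}\min(\sigma_m-\sigma_{m-1},\,t).$$
If $Z<t$, then only finitely many $\mathcal B_m$ occur, and the last of them has $\sigma_m=1+Z\le t$. As $\mathcal B_{m+1}$ fails, a success has been completed by time $\sigma_m$, so $T^*\le t$.

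The delays start afresh at each meeting. Markov's inequality therefore gives
$$\mathbf P[T^*>t]\le\frac{\mathbf E Z}{t}\le\frac{M}{c_0t}\sum_{r=0}^{t-1}q(r).$$
Summing (3) over $0\le x<2t$ yields $W(t)\sum_{r<t}q(r)\le2t$. Hence $\mathbf P[T^*>t]\le2M/(c_0W(t))$. Under H3, (1) gives $w(s)\sim cs^{-\beta}$, and the remaining assertions follow. ■

## B Proof of Theorem 6.2

The definitions and Lemmas B.1–B.3 apply to settling rules in any game with unique best replies. We take $K$ and $\kappa$ common to all agents, and fix
$$\underline\alpha=\min_i\alpha_i,\qquad\lambda=\tfrac12\min_{i,j}\alpha_i\beta_j,\qquad\theta=\lambda\underline\alpha/4,\qquad\varepsilon=\kappa\theta/2 .$$
The letters $N$ and $N_0$ denote sufficiently large powers of two. Constants never depend on them.

Let $\mathcal G_t$ be generated by the update times up to $t$. Let $\mathcal F_t\supset\mathcal G_t$ be generated by the play up to $t$ and the delay vectors of all cycles started by $t$. Given either $\sigma$-field, the delay processes of different agents are independent. The *age* of an agent is the time since its last update. Let $\Lambda_t$ be the least $x$ such that every agent updates in $(t,t+x]$. It is $\mathcal F_t$-measurable.

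We first bound the number of actions in transit. Choose an integer $v$ with $\mathbf P[V^{i,j}_1\le v]>0$ for all $i\ne j$. Then $V^{i,j}_k<D^i_k+v$ almost surely, since otherwise the independent event $V^{i,j}_{k+1}\le v$ would contradict H2. With $d=v+1$, we obtain
$$R^{i,j}_k<T^i_{k+1}+v\le T^i_{k+d}. \tag{4}$$

We use three notions.

- A cycle starting at time $g$ is *long* if its length exceeds $g^{1-\varepsilon}$. An agent with no update in $(s-s^{1-\varepsilon},s]$ is in a long cycle at time $s$.
- Cycle $k>d$ of agent $i$ is *settled* if $\mathbf a^i(R^i_{k-1})=\mathbf a^i(T^i_k)$ and the agent chose the best reply to this profile at each of the updates $k-d,\dots,k$. By (4), that action is in effect at every other system throughout the cycle.
- For $|J|\ge2$, a time $s$ is *$J$-crowded* if it is an update or sampling time of some $j\in J$, and every other member of $J$ updates in $(s-s^{1-\varepsilon},s]$.

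The first lemma collects two renewal estimates.

**Lemma B.1** *(a) If $Q\subset[t+s,\infty)$ is an interval of $\ell$ times, where $s\ge1$, then $\mathbf P[i\text{ updates in }Q\mid\mathcal G_t]\le C(\ell/s)^{\beta_i}$.*

*(b) Fix $0<\nu<\underline\alpha$. If all ages at time $t$ are at most $\ell$, where $\ell\ge1$, then $\mathbf E[\Lambda_t^\nu\mid\mathcal G_t]\le C_\nu\,\ell^\nu$.*

The second shows that a group that exceeds the budget is rarely active together.

**Lemma B.2** $\ \mathbf P[\text{some time in }[N,2N)\text{ is }J\text{-crowded}\mid\mathcal G_{N/2}]\le CN^{-\varepsilon(\beta(J)-1)}$.

The third shows that experiments are rarely left in force during long delays.

**Lemma B.3** $\ \mathbf P[\text{an unsettled long cycle starts in }[N,2N)\mid\mathcal G_{N/2}]\le CN^{-\varepsilon}$.

Let $\mathcal S$ be the event that nobody updates in $(1,N_0)$. Let $\mathcal S'\supset\mathcal S$ be the event that nobody updates in $(1,N_0/2]$. By H3, $\mathbf P[\mathcal S']>0$ and $\mathbf P[\mathcal S\mid\mathcal S']\ge c$. Moreover, $\mathcal S'\in\mathcal G_{N/2}$ for $N\ge N_0$. Thus the bounds of Lemmas B.2 and B.3 also hold conditionally on $\mathcal S$, for all $N\ge N_0$.

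Now consider $\mathbf G_n$ started at $(0,\dots,0)$.

**Claim.** *Suppose that $\mathcal S$ holds, no time in $[N_0,t]$ is $\mathcal P$-crowded, and every long cycle starting in $[N_0,t]$ is settled. Then no sample taken by time $t$ equals $(2,\dots,2)$.*

To prove this, suppose that the first such sample is taken by system $j$ at time $s\le t$. On $\mathcal S$ we have $s\ge N_0$. Since $s$ is not crowded, some $i\ne j$ is in a long cycle at time $s$. If this is its first cycle, its action in effect at system $j$ is $0$. Otherwise the cycle is settled, and that action is the best reply to a sample taken strictly before $s$. By the choice of $s$, this best reply is not $2$. Either case is a contradiction.

**Part (i).** Let $\beta>1$. Sum the bounds of Lemmas B.2 and B.3 over $N=N_0,2N_0,\dots$. For large $N_0$, with probability at least $1/2$ given $\mathcal S$, the hypotheses of the Claim hold for every $t$. Convergence would eventually produce the sample $(2,\dots,2)$. Hence $\mathbf P[T^*=\infty]\ge\mathbf P[\mathcal S]/2>0$.

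**Part (ii).** Put $\gamma=1-\beta$, so that $0<\gamma<\underline\alpha$. Let $\mathcal M_x$ be the event that there is no meeting in $(1,x]$. We need one more lemma.

**Lemma B.4** *Under the hypotheses of part (ii):*

*(a) For all $\tau,x\ge1$, $\ \mathbf P[\text{no meeting in }(\tau,\tau+x]\mid\mathcal F_\tau]\le C(\Lambda_\tau/x)^\gamma$.*

*(b) For all $x\ge N_0$, $\ \mathbf P[\mathcal S\cap\mathcal M_x\mid\mathcal S']\ge c(N_0/x)^\gamma$.*

We will show that the Claim applies on most of $\mathcal S\cap\mathcal M_{3t}$. Fix $t\ge N_0$ and put $\varepsilon'=\frac\varepsilon2\min_i\beta_i$. For each power of two $N\in[N_0,t]$, define three events.

- $\mathcal E^1_N$: an unsettled long cycle starts in $[N,2N)$.
- $\mathcal E^2_N$: some agent has a sampling time $s\in[N,2N)$ in a cycle longer than $N^{1-\varepsilon'}$, and another agent updates in $(s-s^{1-\varepsilon},s]$.
- $\mathcal E^3_N$: at some time in $[N,2N)$, all ages are at most $2N^{1-\varepsilon'}$.

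A $\mathcal P$-crowded time in $[N,2N)$ implies $\mathcal E^2_N$ or $\mathcal E^3_N$. So if $\mathcal S$ holds and none of these events occurs, the Claim applies. Moreover, some agent then has age greater than $t^{1-\varepsilon}$ at time $t$. That agent is in its first cycle or in a settled one, so by the Claim it is not playing $2$. Therefore $T^*>t$.

It remains to bound the three events on $\mathcal M_{3t}$. First,
$$\mathbf P[\mathcal M_{N/2}\mid\mathcal S']\le C(N_0/N)^\gamma. \tag{5}$$
This is trivial for $N=N_0$. For larger $N$, apply Lemmas B.4(a) and B.1(b) at time $N_0/2$.

An agent has at most $N^{\varepsilon'}+2$ cycles longer than $N^{1-\varepsilon'}$ that meet $[N,2N)$. Condition on its delays and apply Lemma B.1(a) to each other agent. This gives
$$\mathbf P[\mathcal E^2_N\mid\mathcal G_{N/2}]\le CN^{\varepsilon'-\varepsilon\min_i\beta_i}=CN^{-\varepsilon'}.$$
By Lemma B.3, the same bound holds for $\mathcal E=\mathcal E^1_N\cup\mathcal E^2_N$, which belongs to $\mathcal F_{2N}$. Fix $\nu\in(\gamma,\underline\alpha)$. All ages at time $2N$ are below $2N$, so Hölder's inequality and Lemma B.1(b) yield
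$$\mathbf E[\mathbf 1_{\mathcal E}\Lambda_{2N}^\gamma\mid\mathcal G_{N/2}]\le CN^{\gamma-\varepsilon'(1-\gamma/\nu)} .$$
Apply Lemma B.4(a) to $(2N,2N+t]$, and then use (5). We obtain
$$\mathbf P[\mathcal E\cap\mathcal M_{3t}\mid\mathcal S']\le Ct^{-\gamma}\,\mathbf E[\mathbf 1_{\mathcal M_{N/2}}\mathbf 1_{\mathcal E}\Lambda_{2N}^\gamma\mid\mathcal S']\le CN^{-\varepsilon'(1-\gamma/\nu)}(N_0/t)^\gamma. \tag{6}$$

For $\mathcal E^3_N$, decompose according to the first time $\tau\in[N,2N)$ at which all ages are at most $2N^{1-\varepsilon'}$. Apply Lemmas B.4(a) and B.1(b) to $(\tau,\tau+t]$, and use (5) again:
$$\mathbf P[\mathcal E^3_N\cap\mathcal M_{3t}\mid\mathcal S']\le C(N_0/N)^\gamma(N^{1-\varepsilon'}/t)^\gamma=CN^{-\varepsilon'\gamma}(N_0/t)^\gamma. \tag{7}$$

Sum (6) and (7) over $N$, and subtract from Lemma B.4(b) with $x=3t$. For some $\eta>0$,
$$\mathbf P[T^*>t\mid\mathcal S']\ge(c-CN_0^{-\eta})(N_0/t)^\gamma .$$
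Fix $N_0$ so large that the first factor is positive. This proves the bound for $t\ge N_0$, and monotonicity extends it to all $t$. ■

## C Proof of Theorem 6.3

A *word* is a nonempty finite sequence of agents with no immediate repetition. An interval of time *spells* the word if no two updates in it are simultaneous and the list of updating agents, with immediate repetitions deleted, is that word.

**Lemma C.1** *Almost surely, every word is spelled by intervals that start arbitrarily late.*

Call $t_0$ *orderly* if every long cycle starting from $t_0$ on is settled, and no time from $t_0$ on is $\{i,j\}$-crowded for any pair. By hypothesis, $\beta_i+\beta_j>1$ for all pairs. Lemmas B.2 and B.3 and the Borel–Cantelli lemma show that an orderly time exists almost surely. For large $N_0$, the time $N_0$ is also orderly with positive probability given $\mathcal S$.

From an orderly time on, no two updates are simultaneous. Divide these updates into *runs*, which are maximal strings of consecutive updates by one agent. Each agent has infinitely many runs.

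Let a run of agent $i$ end at time $g$, and let the next run begin at time $s$. Since $s$ is not crowded, the cycle of $i$ that starts at $g$ is long, and hence settled. Thus, between two of its runs, an agent's current action is in effect at all other systems. Once every agent has completed a run, the following two statements hold.

**(P1)** At every update time $g$ of agent $i$, we have $\mathbf a^i(g)=\mathbf a_{-i}(g)$.

**(P2)** The net effect of a run of agent $i$ is to replace $a_i$ by $b_i(\mathbf a_{-i})$.

**Part (ii).** Start at a profile from which no sequence of best replies reaches a PSNE. Suppose that $\mathcal S$ holds and $N_0$ is orderly. An agent in its first cycle also has its current action in effect everywhere, so (P1) and (P2) hold from the first run on. No run then ends at a PSNE, and $T^*=\infty$.

**Part (i).** There is a single word whose successive best replies take every profile to a PSNE. To build it, go through the profiles in turn, and append a sequence that takes the current image of that profile to a PSNE. Later best replies leave a PSNE unchanged, and immediate repetitions can be deleted.

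By Lemma C.1 and (P2), almost surely all sufficiently late runs end at the same PSNE $\mathbf a^\star$. By (P1), every sufficiently late settled cycle of agent $i$ carries the action $b_i(\mathbf a^\star_{-i})=a_i^\star$.

A late sampling time of agent $j$ is not crowded, so all other agents are then in long, settled cycles. Hence every sufficiently late sample of $j$ equals $\mathbf a^\star_{-j}$. By (2), almost surely each agent eventually enters $\mathsf C$ with its equilibrium action and stays there. ■

## D Proof of Lemma A.1

Choose an integer $\Delta\ge1$ and $\pi>0$ such that, for every agent, a cycle has $D^i_k\le\Delta$ and all $V^{i,j}_k\le\Delta$ with probability at least $\pi$. Put $M=4\Delta(n+2)$. Given $\mathcal H_\sigma$, all cycles starting in $[\sigma,\sigma+M)$ have this property with probability at least $\pi^{nM}$. We work on this event and divide $(\sigma,\sigma+M]$ into $n+2$ phases of length $4\Delta$.

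A *phase with target $\mathbf x$* is one in which no agent leaves $\mathsf E$ and every draw of agent $i$ gives $x_i$. We use only targets that agree with the current actions of the agents in $\mathsf C$.

Every agent updates in each quarter of such a phase. It plays $x_i$ from its first update on, so by H2 the profile $\mathbf x$ is in effect everywhere by the midpoint. The cycles started after the midpoint sample $\mathbf x_{-i}$. At the end of the phase, therefore:

- the latest feedback of agent $i$ is $U_i(\cdot,\mathbf x_{-i})$;
- all actions and samples in transit agree with $\mathbf x$.

If all agents are in $\mathsf C$ at such a moment, then $\mathbf x$ is a PSNE. Nobody ever leaves $\mathsf C$ afterwards, whatever the later delays.

The first phase has target $\mathbf a(\sigma)$. After a phase with target $\mathbf x$, let $J$ be the set of agents in $\mathsf E$. If $J=\emptyset$, we are done. If $\emptyset\ne J\ne\mathcal P$, interdependence provides $i\notin J$ and $\mathbf x'=(\mathbf x'_J,\mathbf x_{-J})$ with $U_i(\mathbf x')\ne U_i(\mathbf x)$. Use $\mathbf x'$ as the next target. The feedback of agent $i$ changes during that phase, so $i$ enters $\mathsf E$ and $J$ grows.

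After at most $n$ phases in all, either we are done or $J=\mathcal P$. In the latter case, use a PSNE as the next target. In one further phase, let every agent move to $\mathsf C$ at its first update. This is possible because every agent is satisfied.

We have prescribed the outcomes of at most $nM$ updates. Each has conditional probability at least $\delta\min(p,1-p)$. The lemma holds with $c_0=(\pi\delta\min(p,1-p))^{nM}$. ■

## E Proofs of Lemmas B.1 and B.2

By H3 and (1), for $x\ge1$,
$$\mathbf P[D^i_1>x]\asymp x^{-\alpha_i},\qquad u_i(x)\le Cx^{-\beta_i},\qquad\sum_{0\le r<x}u_i(r)\asymp x^{\alpha_i}. \tag{8}$$
Here $\asymp$ means that the ratio is bounded above and below by positive constants.

**Lemma B.1.** Let agent $i$ have age $a$ at time $t$. Its next update is at $t+x$ with conditional probability $\mathbf P[D^i_1=a+x]/\mathbf P[D^i_1>a]\le C/x$. Separating $x\le y/2$ from $x>y/2$, we find that it updates at $t+y$ with conditional probability at most
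$$\max_{r\ge y/2}u_i(r)+\frac Cy\sum_{r<y}u_i(r)\le Cy^{-\beta_i}.$$
The expected number of its updates in $Q$ and the following $\ell$ times is thus at most $C\ell s^{-\beta_i}$. Given an update in $Q$, this expected number is at least $\sum_{r<\ell}u_i(r)\ge c\ell^{\alpha_i}$. Dividing proves (a).

If $a\le\ell$, the conditional probability of no update in $(t,t+x]$ is at most $C(\ell/x)^{\alpha_i}$. Summing over agents and integrating proves (b). ■

**Lemma B.2.** Fix $j\in J$. Cut the times after $N/2$ into consecutive blocks of length $\ell=\lceil N^{1-\varepsilon}\rceil$, and keep the blocks that meet $(N/2,2N)$. There are at most $2N^\varepsilon$ of them. By Lemma B.1(a), the conditional expected number of blocks containing an update of $j$ is at most
$$1+C\sum_{1\le m\le2N^\varepsilon}m^{-\beta_j}\le CN^{\varepsilon\alpha_j}.$$
Suppose a block contains a sampling time of $j$ but no update of $j$. That sample belongs either to the cycle running at time $N/2$ or to the last cycle started in some earlier block. Each cycle has one sampling time. So the same bound, with a larger constant, holds for blocks containing an update or sampling time of $j$.

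For such a time in $[N,2N)$ to be $J$-crowded, each $i\in J\setminus\{j\}$ must update in its block or in the preceding $2\ell$ times. This interval begins at least $N/4$ after time $N/2$. By independence and Lemma B.1(a), the conditional probability that this happens for some block is at most
$$CN^{\varepsilon\alpha_j}\prod_{i\in J\setminus\{j\}}N^{-\varepsilon\beta_i}=CN^{-\varepsilon(\beta(J)-1)} .$$
Summing over $j$ completes the proof. ■

## F Proof of Lemma B.3

Fix an agent $i$, and put $L=\lceil N^\theta\rceil$ and $\Gamma=N^{\lambda/2}$. Call its cycle $k$ *quiet* if $k>L$ and no action of another agent arrives at system $i$ during $[T^i_{k-L},T^i_k]$. Whether a cycle is long or quiet depends only on the delays.

**Step 1: long cycles are quiet.** Condition on $\mathcal F_{N/2}$. The first update $r_j$ of each agent $j$ after time $N/2$ is then known, and the delay vectors from $r_j$ on are fresh. Let $r_i=g_0<g_1<\cdots$ be the updates of $i$ from $r_i$ on.

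Call $m$ a *candidate* if $g_m\in[N,2N)$ and $g_{m+1}-g_m>N^{1-\varepsilon}$. Every long cycle starting in $[N,2N)$ gives a candidate. The length condition is independent of $g_0,\dots,g_m$ and of the other agents' delays. Its probability is
$$\rho=\mathbf P[D_1^i>N^{1-\varepsilon}]\le CN^{\varepsilon-\alpha_i}.$$
A candidate whose cycle is not quiet falls under one of three cases. We bound the expected number in each.

*Case 1: $m<L$.* The expected number is at most $L\rho\le CN^{\varepsilon-\theta}$, because $2\theta\le\alpha_i$.

*Case 2: $m\ge L$ and $g_m-g_{m-L}>\Gamma$.* By Markov's inequality, a sum of $L$ cycle lengths exceeds $\Gamma$ with probability at most
$$L\,\mathbf E[\min(D^i_1,\Gamma)]/\Gamma\le CL\Gamma^{-\alpha_i}.$$
Also, $\sum_{m\ge L}\mathbf P[g_{m-L}<2N]\le CN^{\alpha_i}$ by (8). Since $\lambda\alpha_i/2\ge2\theta$, the expected number is at most
$$C\rho N^{\alpha_i}L\Gamma^{-\alpha_i}\le CN^{\varepsilon-\theta}.$$

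*Case 3: an action of some $j\ne i$ arrives at system $i$ at time $g_m-h$, where $0\le h\le\Gamma$.* Fix $j$ and $h$. By (4), among the cycles of $j$ started by time $N/2$, only the last can produce an arrival this late. It contributes at most $\rho$.

The fresh cycles of $j$ produce an arrival at time $x$ with probability at most $\mathbf E[u_j(x-r_j-V^{j,i}_1)]$. They therefore contribute at most
$$\rho\,\sup_{z}\sum_{0\le s<2N}u_i(s)\,u_j(s-z).$$
Split this sum according to whether $s-z\le N^{\alpha_i/2}$. By (8), it is at most
$$1+N^{\alpha_i/2}+CN^{\alpha_i}N^{-\alpha_i\beta_j/2}\le CN^{\alpha_i-\lambda}.$$
Summing over $j$ and $h$, the expected number in this case is at most $C\Gamma N^{\varepsilon-\lambda}\le CN^{\varepsilon-\theta}$.

Since $\theta\ge2\varepsilon$, all long cycles of $i$ starting in $[N,2N)$ are quiet, except with conditional probability at most $CN^{-\varepsilon}$.

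**Step 2: quiet long cycles are settled.** Condition on all the delays. At most $N^\varepsilon+1$ long cycles of $i$ start in $[N,2N)$. Suppose that one of them, cycle $k$, is quiet.

Then the samples at $R^i_{k-L},\dots,R^i_{k-1}$ all equal $\mathbf a^i(T^i_k)$. This profile is determined by the play before update $k-L+1$, and the agent is handed it at each of the updates $k-L+1,\dots,k$. By Definition 5.1, the cycle is unsettled with probability at most
$$(d+1)K(L-d)^{-\kappa}\le CN^{-2\varepsilon}.$$
Summing over these cycles gives $CN^{-\varepsilon}$.

The $\sigma$-fields on which we conditioned in the two steps both contain $\mathcal G_{N/2}$. Adding the two bounds and summing over $i$ proves the lemma. ■

## G Proof of Lemma B.4

We use two classical facts.

The first is Kaluza's theorem [10]. If $f_0=1$ and $(f_s)$ is positive and log-convex, then all coefficients of $1/\sum_sf_sz^s$ after the constant term are nonpositive. The hazard condition says that $f_s=\mathbf P[D^i_1>s]$ is log-convex. The renewal equation gives
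$$(1-z)\sum_su_i(s)z^s=1\Big/\sum_sf_sz^s .$$
Hence $u_i$ is nonincreasing.

The second is a Tauberian theorem [2, Theorem 8.7.3]. If the renewal function of a renewal process is asymptotic to $cx^\gamma$ with $0<\gamma<1$, then its interarrival tail is asymptotic to a positive multiple of $x^{-\gamma}$. The meetings form a renewal process, and $W(x)\sim cx^\gamma$ by (1). Hence $q(x)\ge cx^{-\gamma}$ for $x\ge1$.

**Part (a).** Condition on $\mathcal F_\tau$. Let $\tau+r_i$ be the next update of agent $i$, so that $1\le r_i\le\Lambda_\tau$. For $s\ge\Lambda_\tau$, a meeting at $\tau+s$ has probability $\prod_iu_i(s-r_i)\ge w(s)$. The expected number of meetings in $(\tau,\tau+x]$ is thus at least $W(x)-W(\Lambda_\tau)$.

Given that there is a meeting in this interval, the expected number is at most $W(x)$. So the probability of no meeting is at most $W(\Lambda_\tau)/W(x)\le C(\Lambda_\tau/x)^\gamma$.

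**Part (b).** By H3, the event $\mathcal S\cap\{T^1_2\le2N_0,\ T^2_2\ge3N_0\}$ has probability at least $c$ given $\mathcal S'$. On this event, condition on the times $T^i_2$. Put $g=\max_iT^i_2$ and $e_i=g-T^i_2$. Then $e_1\ge N_0$, and there is no meeting in $(1,g)$.

A meeting at $g+s$ has probability $\tilde w(s)=\prod_iu_i(s+e_i)\le w(s)$. By (1) and monotonicity, there is $c_1\in(0,1)$ such that $u_1(N_0)\le u_1(s)/2$ for all $s\le c_1N_0$. For these $s$ we have $\tilde w(s)\le w(s)/2$.

Decompose according to the last meeting in $[g,g+x]$ and use (3). The probability that this interval contains no meeting is
$$\sum_{s=0}^x\big(w(s)-\tilde w(s)\big)\,q(x-s)\ \ge\ \tfrac12\,q(x)\,W(\lfloor c_1N_0\rfloor)\ \ge\ c(N_0/x)^\gamma .$$
This event implies $\mathcal M_x$. ■

## H Proof of Lemma C.1

Fix a word $i_1,\dots,i_m$. Constants in this proof may depend on it. For $0\le l\le m+1$, let $Q_l=(2lN,(2l+1)N]$, and let $Q'_l$ be the first half of $Q_l$.

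Suppose that agent $i$ updates at a time $x\in Q'_l$, and let $l'>l$. Consider the event that its last update before $x+N/2$ is followed directly by an update in $Q'_{l'}$. By H3 and (8), this has probability
$$\sum_{0\le s<N/2}u_i(s)\,\mathbf P[x+s+D^i_1\in Q'_{l'}]\ \ge\ cN^{\alpha_i}\cdot N\cdot N^{-1-\alpha_i}=c .$$
Require each agent $i$ to pass in this way from $Q_0$, through the windows $Q_l$ with $i_l=i$, to $Q_{m+1}$. By the renewal property and independence, all agents do so with probability bounded below uniformly in $N$. When they do, the interval $(N,(2m+2)N]$ spells the word.

By Fatou's lemma, with positive probability the word is spelled by intervals that start arbitrarily late. This event is invariant under finite permutations of the i.i.d. vectors $(D^1_k,\dots,D^n_k)$, $k\ge1$, because such a permutation changes only finitely many update times. The Hewitt–Savage zero-one law shows that it has probability one. There are countably many words, so the lemma follows. ■

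## References

[1] K.S. Alexander and Q. Berger, "Local asymptotics for the first intersection of two independent renewals," arXiv:1603.05531, 2016.

[2] N.H. Bingham, C.M. Goldie and J.L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[3] I. Bistritz, Z. Zhou, X. Chen, N. Bambos and J. Blanchet, "No weighted-regret learning in adversarial bandits with delays," arXiv:2103.04550, 2021.

[4] R.A. Doney, "One-sided local large deviation and renewal theorems in the case of infinite mean," *Probability Theory and Related Fields*, 107:451-465, 1997.

[5] L.R. Fontes, P.A. Gomes and R. Sanchis, "Contact process under heavy-tailed renewals on finite graphs," arXiv:1907.00290, 2019.

[6] S. Hart and A. Mas-Colell, "Stochastic uncoupled dynamics and Nash equilibrium," *Games and Economic Behavior*, 57:286-303, 2006.

[7] T. Heinrich, Y. Jang, L. Mungo, M. Pangallo, A. Scott, B. Tarbush and S. Wiese, "Best-response dynamics, playing sequences, and convergence to equilibrium in random games," arXiv:2101.04222, 2021.

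[8] A. Héliou, P. Mertikopoulos and Z. Zhou, "Gradient-free online learning in games with delayed rewards," arXiv:2006.10911, 2020.

[9] A.D. Jaggard, N. Lutz, M. Schapira and R.N. Wright, "Dynamics at the boundary of game theory and distributed computing," arXiv:1509.02955, 2015.

[10] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Mathematische Zeitschrift*, 28:161-170, 1928.

[11] S. Pal and R.J. La, "A simple learning rule with monitoring leading to Nash equilibrium under delays," manuscript, University of Maryland, College Park.

[12] O. Vilk, M. Mobilia and M. Assaf, "Non-Markovian rock-paper-scissors games," *Physical Review Research*, 7:023284, 2025.

[13] H.P. Young, "The evolution of conventions," *Econometrica*, 61(1):57-84, 1993.

[14] H.P. Young, "Learning by trial and error," *Games and Economic Behavior*, 65(2):626-643, 2009.
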